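# A Short Proof of the Regret Bounds for Combinatorial Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the contextual combinatorial bandit whose unknown score function is learned by a deep ReLU network. Hwang, Chai and Oh (2023) showed that their Thompson sampling algorithm `CN-TS` has worst-case regret $\tilde O(\tilde d\sqrt{TK})$, and that `CN-UCB` has regret $\tilde O(\sqrt{\tilde dT\max\{\tilde d,K\}})$. Here $\tilde d$ is the effective dimension, $K$ is the number of arms played per round, and $T$ is the horizon. We derive both bounds from three short lemmas. The main observation is that, in hindsight, the mean scores are exactly linear in the changing gradients that the algorithm itself computes. Training is then controlled by one recursion, and exploration by one inequality between two independent draws. The only specialized results we cite are two standard estimates for a randomly initialized network.

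## 1. Introduction

We study a learner who sees $N$ context vectors in each round, selects $K$ of them, and observes a noisy score for each selected arm. The reward is a monotone Lipschitz function of the scores. Hwang et al. (2023) gave two neural algorithms for this problem. Their main result is the worst-case regret bound for `CN-TS`.

Their analysis extends those of NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021). It represents the scores linearly in the gradients at initialization, whereas the algorithm uses gradients at the current parameters. Design matrices, determinants and confidence widths must therefore be transferred from one feature map to the other. A separate argument in the style of Abeille and Lazaric (2017) then converts occasional optimism into a regret bound.

**Table 1.** The two proofs compared.

| Step | Hwang et al. (2023) | This paper |
|---|---|---|
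| Cited facts on random networks | Five | Two |
| Linear model | Initial gradients, with drift corrections | The algorithm's gradients, with no correction |
| Training and confidence | Six lemmas adapted from Zhou et al. and an event adapted from Zhang et al. | One lemma, proved in full |
| Exploration | Separate UCB and TS proofs, sets of concentrated and optimistic samples, Azuma's inequality | One inequality for both algorithms |

The simplification has three parts.

- **Exact linearity.** We interpolate the scores after the run, using the gradients that were actually computed. The interpolating parameter depends on the future. This is harmless because the ridge error identity holds pathwise.
- **One recursion for training.** In these features, gradient descent is a perturbed contraction towards the ridge estimate. Unrolling it shows both that the parameters stay near initialization and that the predictions are accurate.
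- **One inequality for exploration.** Following the independent-copy idea of Russo (2019), we compare the played super arm with the one chosen by a second draw. UCB is the case of a deterministic draw.

No lemma proved by Hwang et al. is used, and no bandit or training guarantee is cited. The two cited estimates are stated in Appendix B. Both also underlie the original proof.

## 2. Problem Setting

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. As in Hwang et al., $\tilde O$ hides logarithms and treats the quantities $L,B,\rho,C_0$ below as constants. Our dependence on each of them is polynomial.

### 2.2 Contextual Combinatorial Bandit

Contexts $x_{t,i}\in\mathbb R^d$, for $t\in[T]$ and $i\in[N]$, are fixed in advance, and $T\ge2$. In round $t$ the agent sees that round's contexts and plays a *super arm* $S_t\subseteq[N]$ of size $K$. We often abbreviate a pair $(t,i)$ by one index $k$.

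#### 2.2.1 Score Function for Feedback

For $i\in S_t$ the agent observes $v_{t,i}=h(x_{t,i})+\xi_{t,i}$, where $h$ is unknown and takes values in $[0,1]$. Let $\mathcal F_t$ be the history before round $t$, including the network initialization. Given $\mathcal F_t$ and the agent's draws in round $t$, each $\xi_{t,i}$ is centered and $\rho$-sub-Gaussian.

Fix $0<\bar\rho\le\rho\sqrt K$ such that, under the same conditioning,

$$\mathbb E\exp\Big(\sum_{i\in S_t}a_i\xi_{t,i}\Big)\le\exp(\bar\rho^2\|a\|^2/2)\qquad\text{for all }a\in\mathbb R^{S_t}.\tag{1}$$

By Hölder's inequality, $\bar\rho=\rho\sqrt K$ always works. One may take $\bar\rho=\rho$ if each noise term remains centered and $\rho$-sub-Gaussian given the earlier ones in its round, for instance under independence.

The score model is the network

$$f(x;\theta)=\sqrt m\,W_L\phi(W_{L-1}\cdots\phi(W_1x)),\qquad\phi(z)=\max\{z,0\},$$

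with depth $L\ge2$ and width $m$. Gradients are those computed by backpropagation. At the initial parameter $\theta_0$, each $W_\ell$ with $\ell<L$ equals $\mathrm{diag}(U_\ell,U_\ell)$, and $W_L=(\omega^\top,-\omega^\top)$. The entries of the $U_\ell$ are $\mathcal N(0,4/m)$, those of $\omega$ are $\mathcal N(0,2/m)$, and all are independent.

#### 2.2.2 Reward Function & Regret

**Assumption 1 (Monotonicity).** The reward $R(S,v)$ is nondecreasing in each coordinate of $v\in\mathbb R^N$.

**Assumption 2 (Lipschitz continuity).** $|R(S,v)-R(S,v')|\le C_0\big(\sum_{i\in S}(v_i-v_i')^2\big)^{1/2}$.

An oracle $\mathbb O(v)$ returns a maximizer of $R(\cdot,v)$. Put $v^*_{t,i}=h(x_{t,i})$ and $S_t^*=\mathbb O(v_t^*)$. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,\Delta_t,\qquad\Delta_t=R(S_t^*,v_t^*)-R(S_t,v_t^*).$$

Let $\Delta$ be a deterministic bound on the regret of one round. Hwang et al. treat it as a constant when they discard failure events. We need only $\Delta=O(\sqrt K)$, which is automatic if $R(S,0)$ does not depend on $S$.

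## 3. Combinatorial Neural UCB (`CN-UCB`)

### 3.1 `CN-UCB` Algorithm

Both algorithms of Hwang et al. compute

$$\hat v_{t,i}=f(x_{t,i};\theta_{t-1}),\qquad\psi_{t,i}=\frac{\nabla_\theta f(x_{t,i};\theta_{t-1})}{\sqrt m},\qquad w_{t,i}=\|\psi_{t,i}\|_{Z_{t-1}^{-1}}.$$

Here $Z_t=\lambda I+\sum_{k\in I_t}\psi_k\psi_k^\top$, and $I_t=\{(s,i):s\le t,\ i\in S_s\}$ indexes the observations. After round $t$, the parameter $\theta_t$ is obtained by $J$ gradient steps of size $\eta$, started at $\theta_0$, on the loss

$$\frac12\sum_{k\in I_t}(f(x_k;\theta)-v_k)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2.$$

`CN-UCB` applies the oracle to the scores $\hat v_{t,i}+\gamma_{t-1}w_{t,i}+e_t$. The radius $\gamma_{t-1}$ and the offset $e_t$ are $\mathcal F_t$-measurable.

### 3.2 Regret of `CN-UCB`

**Definition 1** (Jacot et al., 2018; Zhou et al., 2020). Set $\tilde H^{(1)}_{kk'}=\Sigma^{(1)}_{kk'}=x_k^\top x_{k'}$. With $Y\sim\mathcal N(0,\Sigma^{(\ell)})$, let

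$$\Sigma^{(\ell+1)}_{kk'}=2\mathbb E[\phi(Y_k)\phi(Y_{k'})],\qquad\tilde H^{(\ell+1)}_{kk'}=2\tilde H^{(\ell)}_{kk'}\,\mathbb E[\phi'(Y_k)\phi'(Y_{k'})]+\Sigma^{(\ell+1)}_{kk'}.$$

The neural tangent kernel matrix is $H=(\tilde H^{(L)}+\Sigma^{(L)})/2$. The effective dimension $\tilde d$ is defined by

$$D:=\log\det(I+H/\lambda)=\tilde d\log(1+TN/\lambda).$$

**Assumption 3.** Every context is a unit vector whose two halves are equal, and $H\succeq\lambda_0I$ for some $\lambda_0>0$.

Decreasing $\lambda_0$ if necessary, we take $\lambda_0\le1$. With $\mathbf h=(h(x_k))_k$, our standing requirements on the parameters are

$$\lambda\ge LK,\qquad\eta m(\lambda+2TKL)\le1,\qquad\eta m\lambda J\ge\log T,\qquad B\ge\sqrt{2\mathbf h^\top H^{-1}\mathbf h}.\tag{2}$$

Rates in $\tilde O$ form refer to $\lambda=\bar C_2LK$ for a constant $\bar C_2\ge1$. Define

$$\nu=B+\rho\sqrt{D+2+2\log T},\qquad\beta_t=\sqrt\lambda B+\bar\rho\sqrt{\log\det(Z_t/\lambda)+2\log T}.$$

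The diagonal entries of $H$ equal $(L+1)/2$, and its eigenvalues are at least $\lambda_0$. Using $\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, and $\log(1+y)\ge y/2$ on $[0,1]$, we get

$$\tilde d\ge1,\qquad\frac{TN\lambda_0}{2\lambda}\le D\le TN.\tag{3}$$

**Condition W.** For a sufficiently large absolute constant $C$,

$$m\ge CL^{10}(TN/\lambda_0)^4\log(TNL),\qquad\frac m{\log^6m}\ge CL^{21}(TN)^6\lambda_0^{-3}(\nu+1)^2.$$

**Theorem 1.** *Suppose Assumptions 1–3, (2) and Condition W hold, and $\bar\rho=\rho$. Let $\beta_t\le\gamma_t\le c(\beta_t+1)$ for a constant $c\ge1$, and let $0\le e_t\le(\gamma_{t-1}+1)/\sqrt{TK}$. Then `CN-UCB` satisfies*

$$\mathcal R(T)=\tilde O\Big(\sqrt{\tilde dT\max\{\tilde d,K\}}\Big).$$

**Discussion of Theorem 1.** By (3), Condition W asks for polynomial width, as does Theorem 1 of Hwang et al. Appendix C checks that their parameter choices are covered. The simpler choice $\gamma_t=\beta_t$, $e_t=0$ is covered too. Their radius is the self-normalized radius for $tK$ successive $\rho$-sub-Gaussian observations, so it also presupposes $\bar\rho=\rho$. The bound for `CN-TS` will not need this.

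### 3.3 Proof of Theorem 1

We state three lemmas, which serve both algorithms and are proved in Appendix A. Rescale the parameters by

$$F_k(u)=f(x_k;\theta_0+u/\sqrt m),\qquad u_t=\sqrt m(\theta_t-\theta_0),$$

so that $\psi_{t,i}=\nabla F_{t,i}(u_{t-1})$. Put

$$\mathcal B=\{u:\|u\|\le2\nu\},\qquad G=\sqrt{2L},\qquad\kappa=\frac{\sqrt{\lambda_0}}{12TN},\qquad\alpha=\nu\Big(\frac{\sqrt{\lambda_0}}N+\frac{3\sqrt L}T\Big).$$

The first lemma concerns only the initialization. In part (b), each column may be evaluated at a different point.

**Lemma 1.** *Under Assumption 3 and Condition W, the following hold with probability at least $1-2/T$.*

*(a) For all $k$ and all $u,u'\in\mathcal B$,*

$$\|\nabla F_k(u)\|\le G,\qquad\|\nabla F_k(u)-\nabla F_k(u')\|\le\kappa,$$

$$|F_k(u)|\le2G\nu,\qquad|F_k(u)-\nabla F_k(u')^\top u|\le2\kappa\nu.$$

*(b) If, for each $k$, column $k$ of $\Psi$ is the gradient of $F_k$ at some point of $\mathcal B$, then $H/2\preceq\Psi^\top\Psi\preceq3H$.*

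The second lemma gives confidence intervals for the trained network, however the super arms are selected.

**Lemma 2.** *Assume also (2). There are decreasing events $\mathcal E_t\in\mathcal F_t$ with $\mathbb P(\mathcal E_t)\ge1-4/T$ such that, on $\mathcal E_t$ and for all $i\in[N]$,*

$$|\hat v_{t,i}-v^*_{t,i}|\le\beta_{t-1}w_{t,i}+\alpha,$$

$$\beta_{t-1}\le\tfrac32\sqrt\lambda\,\nu,\qquad\|\psi_{t,i}\|\le G,\qquad\log\det(Z_t/\lambda)\le3D.$$

The third lemma turns these intervals into a regret bound.

**Lemma 3.** *Assume also Assumptions 1 and 2. Suppose the agent applies the oracle to the scores $\hat v_{t,i}+z_{t,i}w_{t,i}+e_t$, where $z_t$ is a random vector and $e_t$ is $\mathcal F_t$-measurable. Suppose there are deterministic $q>0$, $b$ and $\epsilon$ such that, on $\mathcal E_t$,*

$$\mathbb P(z_{t,i}\ge\beta_{t-1}\text{ for all }i\in S_t^*\mid\mathcal F_t)\ge q,$$

$$\mathbb E[\|z_t\|_\infty^2\mid\mathcal F_t]\le b^2,\qquad\beta_{t-1}\le b,\qquad0\le e_t\le\epsilon.$$

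*Then*

$$\mathcal R(T)\le\frac{C_0}q\Big(10b\sqrt{TD}+T\sqrt K(2\alpha+\epsilon)\Big)+4\Delta.\tag{4}$$

The term containing $\alpha$ is within both target rates. Indeed, (3), $K\le N$ and $LK\le\lambda$ give

$$T\sqrt K\,\alpha\le\nu\sqrt\lambda\Big(\frac{\sqrt{2TD}}N+3\Big)=\tilde O\Big(\tilde d\sqrt T+\sqrt{\tilde dK}\Big).\tag{5}$$

*Proof of Theorem 1.* Apply Lemma 3 with $z_{t,i}=\gamma_{t-1}$ and

$$q=1,\qquad b=c\big(1+\sqrt\lambda B+\rho\sqrt{3D+2\log T}\big),\qquad\epsilon=\frac{2b}{\sqrt{TK}}.$$

The determinant bound in Lemma 2 justifies these choices. Since $b=\tilde O(\sqrt{\max\{\tilde d,K\}})$, the claim follows from (4) and (5). ∎

## 4. Combinatorial Neural TS (`CN-TS`)

### 4.1 Optimism for Combinatorial Actions

With one Gaussian sample per arm, the probability $q$ in Lemma 3 can be exponentially small in $K$. Hwang et al. avoid this by keeping the largest of about $\log K$ samples. Given Lemma 3, it remains only to compute a tail probability and a second moment for these maxima.

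### 4.2 `CN-TS` Algorithm

Let $\tilde p=1/(4e\sqrt\pi)$ and $M=\lceil1-\log K/\log(1-\tilde p)\rceil$. For each arm, `CN-TS` independently draws $M$ samples from $\mathcal N(\hat v_{t,i},\nu^2\lambda w_{t,i}^2)$. It keeps the largest, adds a fixed offset $\epsilon\ge0$, and calls the oracle. This is the rule of Lemma 3 with $e_t=\epsilon$ and

$$z_{t,i}=\sqrt\lambda\,\nu\max_{j\le M}X_{t,i,j},$$

where the $X_{t,i,j}$ are fresh independent standard normal variables.

### 4.3 Regret of `CN-TS`

**Theorem 2.** *Suppose Assumptions 1–3 and (2) hold. Let $m$ satisfy either Condition W or*

$$m\ge(TN)^6\lambda_0^{-4}.\tag{6}$$

*Then `CN-TS` satisfies $\mathcal R(T)=\tilde O(\tilde d\sqrt{TK})+O(T\sqrt K\,\epsilon)$. In particular, for every $0\le\epsilon\le T^{-1/2}$,*

$$\mathcal R(T)=\tilde O(\tilde d\sqrt{TK}).$$

**Discussion of Theorem 2.** Inequality (6) follows from the first part of Condition 1 of Hwang et al., and $\nu$ and $M$ are their values. The term $T\sqrt K\epsilon$ also appears in their bound. They remove it in the last step of their proof by enlarging $m$ until their offset satisfies $T\epsilon\le1$. Theorem 2 therefore contains their result. It also shows that the offset can be omitted, and it allows unbounded noise with arbitrary dependence within a round.

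### 4.4 Proof of Theorem 2

First assume Condition W. A standard normal variable exceeds $3/2$ with probability greater than $0.06>\tilde p$. On $\mathcal E_t$ we have $\beta_{t-1}\le\frac32\sqrt\lambda\nu$, so a union bound over $S_t^*$ gives

$$\mathbb P(z_{t,i}\ge\beta_{t-1}\text{ for all }i\in S_t^*\mid\mathcal F_t)\ge1-K(1-\tilde p)^M\ge\tilde p.$$

Since $\mathbb Ee^{X^2/4}=\sqrt2$ for a standard normal $X$, Jensen's inequality gives $\mathbb E\max_{i,j}X_{t,i,j}^2\le4\log(2NM)$. Lemma 3 thus applies with

$$q=\tilde p,\qquad b=2\nu\sqrt{\lambda\log(2NM)}\ge\tfrac32\sqrt\lambda\,\nu.$$

As $b=\tilde O(\sqrt{\tilde dK})$, the claim follows from (4) and (5).

Now assume (6) instead. Let $C'$ be a large constant multiple of $\bar C_2L^{22}$. If

$$T\le C'(\nu+1)^2(D+1)\log^6(TN),$$

then the trivial bound $\mathcal R(T)\le T\Delta$ is already $\tilde O(\tilde d\sqrt{TK})$.

Otherwise we check that Condition W holds. Put $y=TN/\lambda_0\ge TN$, so that (6) reads $m\ge(TN)^2y^4$. The first part of Condition W follows because $T$ is large. By (3) and $K\le N$,

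$$y\ge y_0:=\frac{T^2N}{2\bar C_2L(D+1)},\qquad\text{where }e^6\le y_0\le(TN)^2.$$

The function $s/\log^6s$ increases for $s\ge e^6$. Hence

$$\frac m{\log^6m}\ge\frac{(TN)^2y^4}{(6\log y)^6}\ge\frac{(TN)^2y^3y_0}{(12\log(TN))^6}\ge\frac{C'}{2\cdot12^6\bar C_2L}(TN)^6\lambda_0^{-3}(\nu+1)^2,$$

which is the second part. ∎

## 5. Conclusion

Near initialization, any choice of one gradient per context has a Gram matrix comparable to $H$. The gradients computed during a run therefore represent the mean scores exactly, and the algorithm's own design matrix is the only one the analysis needs. Combined with a comparison of two draws, this yields both regret bounds of Hwang et al. from the single estimate (4).

# Appendix

## A. Proofs of the Three Lemmas

### A.1 Proof of Lemma 1

We apply Facts 1 and 2 of Appendix B. Write a context as $x=(\bar x,\bar x)/\sqrt2$, and set $n=m/2$, $U_\ell=\sqrt{2/n}\,A_\ell$ and $\omega=a/\sqrt n$. These weights define the network $f^\circ$ of Fact 1, with layer outputs $o_\ell$.

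At $\theta_0$, layer $\ell$ of $f$ outputs $(o_\ell,o_\ell)/\sqrt2$. Hence $F_k(0)=0$, and backpropagation gives

$$\frac{\nabla_{W_\ell}f}{\sqrt m}=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}\otimes\nabla_{A_\ell}f^\circ\quad(\ell<L),\qquad\frac{\nabla_{W_L}f}{\sqrt m}=\frac{(\nabla_af^\circ,\nabla_af^\circ)}{\sqrt2}.$$

So the columns of $\Psi_0=[\nabla F_k(0)]_k$ have the same Gram matrix as the gradients of $f^\circ$. Also $\bar x_k^\top\bar x_{k'}=x_k^\top x_{k'}$. Apply Fact 1 to every pair with $\iota=\lambda_0/(4TNL)$ and $\delta=T^{-3}N^{-2}$. With probability at least $1-1/T$,

$$\|\Psi_0^\top\Psi_0-\tilde H^{(L)}\|\le\lambda_0/4.$$

The Schur product theorem gives $0\preceq\Sigma^{(L)}\preceq\tilde H^{(L)}$, so $H\preceq\tilde H^{(L)}\preceq2H$. The diagonal entries of $\tilde H^{(L)}$ equal $L$. Therefore

$$\tfrac34H\preceq\Psi_0^\top\Psi_0\preceq\tfrac94H,\qquad\|\nabla F_k(0)\|^2\le L+\tfrac14.$$

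Condition W allows Fact 2 with $\tau=2(\nu+1)/\sqrt m$ and $\delta=1/T$, and makes the resulting bound on $\|\nabla F_k(u)-\nabla F_k(0)\|$ at most $\kappa/2$ throughout $\mathcal B$. This proves the two gradient bounds in (a).

The function $F_k$ is locally Lipschitz, and backpropagation gives its true gradient almost everywhere. On $\mathcal B$, therefore, $F_k$ is $G$-Lipschitz and $u\mapsto F_k(u)-\nabla F_k(u')^\top u$ is $\kappa$-Lipschitz. Both vanish at $0$, which completes (a).

For (b), every vector $y$ satisfies $\|(\Psi-\Psi_0)y\|\le\sqrt{TN}\,\kappa\|y\|\le\|y\|_H/12$. Thus

$$\Big(\frac{\sqrt3}2-\frac1{12}\Big)\|y\|_H\le\|\Psi y\|\le\Big(\frac32+\frac1{12}\Big)\|y\|_H.$$

Squaring gives the claim. ∎

### A.2 Proof of Lemma 2

**The events.** Put $\zeta_s=\sum_{k\in I_s}\xi_k\psi_k$. Since $\psi_{s,i}$ is $\mathcal F_s$-measurable, (1) shows that

$$\exp\big(a^\top\zeta_s/\bar\rho-\tfrac12a^\top(Z_s-\lambda I)a\big)$$

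is a supermartingale for each fixed $a$. Averaging over $a\sim\mathcal N(0,I/\lambda)$ gives the supermartingale $\det(Z_s/\lambda)^{-1/2}\exp\big(\|\zeta_s\|_{Z_s^{-1}}^2/(2\bar\rho^2)\big)$, which starts at $1$. By Ville's inequality, it ever exceeds $T$ with probability at most $1/T$.

Next, let $\bar\xi$ be the average of the $TK$ values $|\xi_k|$, $k\in I_T$. Convexity gives $\mathbb Ee^{y\bar\xi}\le2e^{y^2\rho^2/2}$ for $y>0$. Hence $\mathbb P(\bar\xi>\nu)\le2e^{-\nu^2/(2\rho^2)}\le1/T$.

Let $\mathcal E_t$ be the event that the conclusions of Lemma 1 hold and that, for all $s<t$,

$$\|\zeta_s\|_{Z_s^{-1}}\le\beta_s-\sqrt\lambda B,\qquad\sum_{k\in I_s}|\xi_k|\le TK\nu.\tag{7}$$

These events decrease, $\mathcal E_t\in\mathcal F_t$, and $\mathbb P(\mathcal E_t)\ge1-4/T$. Fix an outcome in $\mathcal E_t$. The rest of the proof is deterministic.

**Exact linearity.** Call $s$ *regular* if $u_0,\dots,u_{s-1}\in\mathcal B$. Let column $(s,i)$ of $\Psi$ be $\psi_{s,i}$ if $s$ is regular, and $\nabla F_{s,i}(0)$ otherwise. By Lemma 1(b), the vector $u^*=\Psi(\Psi^\top\Psi)^{-1}\mathbf h$ satisfies

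$$\Psi^\top u^*=\mathbf h,\qquad\|u^*\|^2\le2\mathbf h^\top H^{-1}\mathbf h\le B^2.$$

For regular $s$ we have $Z_s\preceq\lambda I+\Psi\Psi^\top$. Together with $\bar\rho^2\le\rho^2K\le\rho^2\lambda/2$, this gives

$$\log\det(Z_s/\lambda)\le\log\det(I+3H/\lambda)\le3D,\qquad\beta_s\le\tfrac32\sqrt\lambda\,\nu.\tag{8}$$

Also $v_k=\psi_k^\top u^*+\xi_k$ for $k\in I_s$, so the ridge estimate is

$$\hat u_s:=Z_s^{-1}\sum_{k\in I_s}v_k\psi_k=(I-\lambda Z_s^{-1})u^*+Z_s^{-1}\zeta_s.$$

For regular $s<t$, (7) and $Z_s\succeq\lambda I$ now yield

$$\|\hat u_s-u^*\|_{Z_s}\le\beta_s,\qquad\|\hat u_s\|\le\beta_s/\sqrt\lambda\le\tfrac32\nu.\tag{9}$$

**Training.** Let $s<t$ be regular. In the coordinate $u$, training starts at $u^{(0)}=0$ and takes steps of size $\eta m$ on $\frac12\sum_{k\in I_s}(F_k(u)-v_k)^2+\frac\lambda2\|u\|^2$. The gradient of this loss is $Z_s(u-\hat u_s)+r(u)$, where

$$r(u)=\sum_{k\in I_s}\Big[(F_k(u)-v_k)(\nabla F_k(u)-\psi_k)+(F_k(u)-\psi_k^\top u)\psi_k\Big].$$

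Use Lemma 1(a), (7) and $|h(x_k)|=|\psi_k^\top u^*|\le G\nu$. Since $\lambda\ge KG^2/2$ and $G\ge2$, every $u\in\mathcal B$ satisfies

$$\frac{\|r(u)\|}\lambda\le\frac{TK\kappa\nu(5G+1)}\lambda\le\frac{\nu\sqrt{\lambda_0}}{GN}\le\frac\nu2.$$

Put $P=I-\eta mZ_s$. Because $\|Z_s\|\le\lambda+2TKL$, (2) gives $0\preceq P\preceq(1-\eta m\lambda)I$. Unrolling the iteration,

$$u^{(j)}=(I-P^j)\hat u_s-\eta m\sum_{l<j}P^{j-1-l}r(u^{(l)}).$$

The first term has norm at most $3\nu/2$. If the earlier iterates lie in $\mathcal B$, summing the geometric series bounds the second term by $\nu\sqrt{\lambda_0}/(GN)\le\nu/2$. By induction on $j$, all iterates lie in $\mathcal B$, so $s+1$ is regular. Since $\|P^J\|\le1/T$, the same formula gives

$$\|u_s-\hat u_s\|\le\frac{3\nu}{2T}+\frac{\nu\sqrt{\lambda_0}}{GN}.\tag{10}$$

**Prediction.** Starting from $u_0=\hat u_0=0$, induction on $s$ shows that $t$ is regular. Lemma 1(a) and (8) give the last three claims of the lemma. For the first, combine Lemma 1(a), (9) and (10):

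$$|\hat v_{t,i}-v^*_{t,i}|\le2\kappa\nu+G\|u_{t-1}-\hat u_{t-1}\|+|\psi_{t,i}^\top(\hat u_{t-1}-u^*)|\le\alpha+\beta_{t-1}w_{t,i}.\qquad∎$$

### A.3 Proof of Lemma 3

Write $w_t(S)=(\sum_{i\in S}w_{t,i}^2)^{1/2}$.

**One round.** Condition on a history in $\mathcal E_t$ and drop the time indices, with $\beta=\beta_{t-1}$. Let $z'$ be an independent copy of $z$. Denote the two resulting score vectors by $\tilde v,\tilde v'$ and the oracle's choices by $S,S'$.

Let $A'$ be the event that $z_i'\ge\beta$ for all $i\in S^*$. On $A'$ we have $v_i^*\le\tilde v_i'+\alpha$ for $i\in S^*$. By Assumption 2, $R(S^*,\cdot)$ ignores the other coordinates. Assumptions 1 and 2 and the optimality of $S'$ and $S$ then give, on $A'$,

$$\begin{aligned}R(S^*,v^*)-C_0\sqrt K\alpha&\le R(S^*,\tilde v')\le R(S',\tilde v')\\&\le R(S',\tilde v)+C_0\|z-z'\|_\infty w(S')\\&\le R(S,\tilde v)+C_0\|z-z'\|_\infty w(S').\end{aligned}$$

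Moreover, $|\tilde v_i-v_i^*|\le(\beta+\|z\|_\infty)w_i+\alpha+\epsilon$ for every $i$. One more use of Assumption 2 shows that

$$\mathbf 1_{A'}\Delta_t\le C_0\Big[\|z-z'\|_\infty w(S')+(\beta+\|z\|_\infty)w(S)+\sqrt K(2\alpha+\epsilon)\Big].$$

The event $A'$ has probability at least $q$ and is independent of $\Delta_t\ge0$. The sets $S$ and $S'$ have the same law. Taking expectations and applying Cauchy–Schwarz, we obtain on $\mathcal E_t$

$$q\,\mathbb E[\Delta_t\mid\mathcal F_t]\le C_0\Big(4b\sqrt{\mathbb E[w_t(S_t)^2\mid\mathcal F_t]}+\sqrt K(2\alpha+\epsilon)\Big).\tag{11}$$

**Summation.** On $\mathcal E_t$ we have $w_t(S_t)^2\le KG^2/\lambda\le2$. Using $y\le2\log(1+y)$ on $[0,2]$ and $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$,

$$w_t(S_t)^2\le2\log\frac{\det Z_t}{\det Z_{t-1}}.$$

The events $\mathcal E_t$ decrease, so we may telescope up to the last $t$ at which $\mathcal E_t$ holds. Lemma 2 gives $\sum_t\mathbf 1_{\mathcal E_t}w_t(S_t)^2\le6D$. By Jensen's inequality and Cauchy–Schwarz,

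$$\sum_{t=1}^T\mathbb E\Big[\mathbf 1_{\mathcal E_t}\sqrt{\mathbb E[w_t(S_t)^2\mid\mathcal F_t]}\Big]\le\sqrt{6TD}.$$

Multiply (11) by $\mathbf 1_{\mathcal E_t}$, take expectations and sum over $t$. The complements of the events $\mathcal E_t$ contribute at most $4\Delta$ to the regret. Since $4\sqrt6<10$, this proves (4). ∎

## B. Auxiliary Lemmas

These are the two cited estimates. Neither involves feedback, training or arm selection. The constants $c_0,\dots,c_3>0$ are absolute.

**Fact 1** (Arora et al., 2019, Theorem 3.1, with $L-1$ hidden layers). *Let $f^\circ(\bar x)=a^\top o_{L-1}$, where $o_0=\bar x$ and $o_\ell=\sqrt{2/n}\,\phi(A_\ell o_{\ell-1})\in\mathbb R^n$. Let all entries of $a$ and the $A_\ell$ be independent standard normals. Fix unit vectors $\bar x,\bar x'$ and $\iota,\delta\in(0,1)$, and suppose $n\ge c_0L^6\iota^{-4}\log(L/\delta)$. Then, with probability at least $1-\delta$,*

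$$\big|\langle\nabla f^\circ(\bar x),\nabla f^\circ(\bar x')\rangle-\tilde H^{(L)}(\bar x,\bar x')\big|\le L\iota.$$

*The gradients are with respect to all weights, and $\tilde H^{(L)}(\bar x,\bar x')$ is given by the recursion of Definition 1.*

**Fact 2** (Allen-Zhu et al., 2019, Theorem 5, in the form stated for the present initialization by Zhou et al., 2020, Lemma B.5). *Let the contexts satisfy Assumption 3, let $\delta\in(0,1)$, and suppose*

$$c_1(mL)^{-3/2}\max\{\log^{-3/2}m,\ \log^{3/2}(TN/\delta)\}\le\tau\le c_2L^{-9/2}\log^{-3}m.$$

*Then, with probability at least $1-\delta$, for all $k$ and all $\|\theta-\theta_0\|\le\tau$,*

$$\|\nabla_\theta f(x_k;\theta)-\nabla_\theta f(x_k;\theta_0)\|\le c_3\tau^{1/3}L^3\sqrt{\log m}\,\|\nabla_\theta f(x_k;\theta_0)\|.$$

## C. The Original Parameter Choices

We check that the tuning of Hwang et al. meets our hypotheses. We correct three evident misprints in their theorem statements:

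- The logarithm in $J$ has the wrong sign.
- In their Theorem 2, $\eta$ lacks its inverse.
- In their Theorem 2, $B$ has $H$ in place of $H^{-1}$.

If $T$ is at most a constant or at most $\log K$, then $\mathcal R(T)\le T\Delta=\tilde O(\sqrt K)$. We may therefore assume that $T$ exceeds both.

**Training.** With $\lambda=\bar C_2LK$, they use

$$\eta=\frac{\bar C_1}{m(TKL+\lambda)},\qquad J=\frac{2TKL}{\bar C_1\lambda}\log Q.$$

Here $Q=(\lambda+\bar C_3TKL)\sqrt{TK/\lambda}$ for `CN-UCB`, and $Q=4\bar C_3T\sqrt{TKL/\lambda}$ for `CN-TS`. Any $\bar C_1\le1/2$ meets the step size requirement in (2). In both cases $Q\ge\bar C_3T^{3/2}/\sqrt{\bar C_2}$, so

$$\eta m\lambda J=\frac{2T}{T+\bar C_2}\log Q\ge\log T.$$

**UCB radius and offset.** At confidence level $1/T$, their radius is

$$\begin{aligned}\gamma_t={}&\Gamma_{1,t}\Big(\rho\sqrt{\log\det(Z_t/\lambda)+\Gamma_{2,t}+2\log T}+\sqrt\lambda B\Big)\\&+(\lambda+C_1tKL)\Big((1-\eta m\lambda)^{J/2}\sqrt{tK/\lambda}+\Gamma_{3,t}\Big).\end{aligned}$$

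By their definitions, each of $\Gamma_{1,t}-1$, $\Gamma_{2,t}$, $\Gamma_{3,t}$ and $e_t/(\gamma_{t-1}+1)$ lies between $0$ and $\mathrm{poly}(T,K,L)\,m^{-1/6}\sqrt{\log m}$. The term containing $J$ is $O(Q^{\bar C_2/T})=O(1)$. For polynomially large $m$, therefore, $\beta_t\le\gamma_t\le c(\beta_t+1)$ and $e_t\le(\gamma_{t-1}+1)/\sqrt{TK}$, as Theorem 1 requires.

## D. Additional Related Work

Minimum-norm interpolation and the comparison of training with ridge regression both appear in Zhou et al. (2020), for the gradients at initialization. Our change is to carry out both steps in the algorithm's own features, with the interpolant chosen in hindsight. We are not aware of an earlier use of this device in neural bandits. The Gaussian mixture argument in Appendix A.2 is that of Abbasi-Yadkori et al. (2011), applied one round at a time. The determinant argument for super arms follows Qin et al. (2014).

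Optimism with constant probability underlies the analyses of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Taking the maximum of several samples comes from Agrawal et al. (2017) and Oh and Iyengar (2019). The calculation of $q$ in Section 4.4 is essentially that of Hwang et al.

Independent copies are used by Russo (2019) and Abeille et al. (2025). The closest use to ours is by Huang et al. (2026), who treat non-contextual semi-bandits with additive rewards. They split the regret into an optimism term and a deviation term, whereas Appendix A.3 bounds it directly on the event that the copy is optimistic. For linear scores, Takemura and Ito (2019) give a frequentist analysis of arm-wise Thompson sampling.
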